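\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\begin{document}
\begin{frontmatter}

\title{Federated Learning with Bounded Client Influence:\\ An Exact Condition-Number Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In federated learning with tapering step sizes, a client can enlarge its influence on the global model by enlarging its step size. A server can limit this influence by replacing the average with a robust aggregation rule. This paper determines when convergence with probability one survives the replacement.

Every translation- and scale-equivariant rule has an exact critical condition number $\kappa^*=(\Lambda+1)/(\Lambda-1)$, where $\Lambda$ is its Lipschitz constant. Below $\kappa^*$, the global model converges almost surely to a deterministic point on every strongly convex problem. Above $\kappa^*$, this fails. Above an absolute multiple of $\kappa^*$, in dimension at least three, there are problems on which the model almost surely has no limit, although every client is honest.

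Among all rules that limit the influence of any $b$ out of $L$ clients, the best $\kappa^*$ is of order $L/b$ in every dimension $d\ge2$. The trimmed mean attains this order. In high dimension it passes from convergence to perpetual oscillation exactly at $b/L=2\kappa/(\kappa+1)^2$. Lengthening the rounds as the step sizes decay restores convergence.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Federated learning (FL) lets $L$ clients fit a common model $w\in\R^d$ while each keeps its own data \cite{mcmahan}. Client $i$ has a loss $f_i$, with negative gradient $h^{(i)}=-\nabla f_i$, and a step size $a^{(i)}_n$. It runs the stochastic gradient iteration
\begin{align}
w^{(i)}_{n+1}=w^{(i)}_n+a^{(i)}_n\big(h^{(i)}(w^{(i)}_n)+\xi^{(i)}_{n+1}\big).
\label{local}
\end{align}
Round $r$ consists of the steps $rN\le n<(r+1)N$, and every client starts it from the global model $\bar w_r$. At the end of the round the server applies an aggregation rule $A$:
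\begin{align}
\bar w_{r+1}=A\big(w^{(1)}_{(r+1)N},\ldots,w^{(L)}_{(r+1)N}\big).
\label{global}
\end{align}

Srihari, Paul and Bhikkaji \cite{spb} studied this scheme as a stochastic approximation \cite{borkar} when $A$ is the mean. With tapering step sizes, bounded iterates track the ODE $\dot w=\frac1L\sum_ip^{(i)}h^{(i)}(w)$ with probability one, where the $p^{(i)}$ are the limiting step-size ratios. A client's step size therefore sets its influence. It is also observed in \cite{spb} that clients who choose their own schedules can misuse this freedom.

Under the mean, the influence available to a single client is unlimited. A server can limit it with a nonlinear rule such as the median or the trimmed mean. The question is then whether convergence with probability one, which is the reason for tapering the step sizes, still holds.

In this paper the question is answered for all equivariant rules at once. For $x=(x_1,\ldots,x_L)\in(\R^d)^L$ let $\|x\|=\max_i|x_i|$, where $|\cdot|$ is the Euclidean norm, and define
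\begin{align}
\Lambda\triangleq\sup_{x\ne x'}\frac{|A(x)-A(x')|}{\|x-x'\|}\in[1,\infty],
\qquad
\kappa^*\triangleq\frac{\Lambda+1}{\Lambda-1}.
\label{kstar}
\end{align}
Here $\kappa^*=\infty$ if $\Lambda=1$, and $\kappa^*=1$ if $\Lambda=\infty$. It is shown that $\kappa^*$ is exactly the condition number at which the convergence guarantee ends.

\subsection{Related Work}

Standard robust rules include Krum \cite{krum}, the coordinatewise median and trimmed mean \cite{yin}, and the geometric median \cite{pillutla}. On heterogeneous data such rules are biased \cite{chen}, and an error floor cannot be avoided when some clients are adversarial \cite{karimireddy}. The usual guarantees accordingly place the iterates in a neighbourhood of the minimizer. They do not say whether the iterates settle.

The closest work is that of Boudou, Le Bars, Gupta and Bellet \cite{boudou}. They showed that only affine rules preserve the monotonicity, or strong monotonicity, of the gradients over the whole class of convex, or strongly convex, losses. A non-monotone field can still have convergent trajectories, and a non-affine rule can be monotone on well-conditioned problems. The present paper locates the transition for each rule and proves that the stochastic iterates themselves fail beyond it.

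Conditions of the form $b/L\lesssim1/\kappa$ have been assumed in robust optimization, for instance in \cite{gupta}. Allouah et al.\ \cite{allouah} proved a related breakdown point in terms of gradient dissimilarity. Their lower bound concerns the error, and comes from the server's ignorance of which clients are adversarial. The obstruction found here involves no adversary and concerns the limit itself. It is absent in dimension one, where the median has $\Lambda=1$.

Several tools are borrowed. Lipschitz constants of medians in the norm $\|\cdot\|$ were studied in computational geometry \cite{durocher}. The smoothing of the median by noise appears in \cite{chen}. Avoidance of unstable equilibria goes back to \cite{pemantle,brandiere} and is used in the form given in \cite{raimond}.

\subsection{Contributions}

\begin{enumerate}
\item For every equivariant rule, continuous or not, $\kappa^*$ is the exact threshold for almost sure convergence to a deterministic model. For $d\ge3$ it is also the threshold for the existence of any limit, up to a factor independent of $A$, $L$ and $d$ (Theorem~\ref{T1}).
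\item For $d\ge2$, every rule that limits the influence of $b$ clients has $\kappa^*\le425L/b$. The trimmed mean has $\kappa^*\ge L/(2b)$, and for $d\ge2L$ its transition to oscillation is found exactly (Theorem~\ref{T2}).
\item If each round lasts a fixed ODE time $\tau$, the fraction $b/L$ compatible with a unique equilibrium is of order $\min\{1,\,1/\kappa+\mu\tau\}$, where $\mu$ is the strong convexity constant (Theorem~\ref{T3}).
\end{enumerate}

Section~\ref{S2} lists the assumptions and Section~\ref{S3} derives their consequences. Section~\ref{S4} states and proves the theorems. Examples follow in Section~\ref{S5}, and Section~\ref{S6} closes with open questions.

\section{Assumptions}\label{S2}

For $v\in\R^d$, the tuple $x+v$ is obtained by adding $v$ to every $x_i$.

\begin{enumerate}
\item[\textbf{A1.}] The rule $A$ is Borel, is bounded on bounded sets, and satisfies $A(tx+v)=tA(x)+v$ for $t>0$ and $v\in\R^d$. If $A$ agrees almost everywhere with a Lipschitz map, it is taken to be that map.
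\item[\textbf{A2.}] The step sizes are $a^{(i)}_n=p^{(i)}a_n$, with $p^{(i)}>0$, $a_n=(n+1)^{-\delta}$ and $\frac12<\delta\le1$. From now on the factor $p^{(i)}$ is absorbed into $f_i$ and $\xi^{(i)}$.
\item[\textbf{A3.}] The problem is \emph{$\kappa$-conditioned}: each $f_i$ is $C^2$ and $\mu I\preceq\nabla^2f_i\preceq\kappa\mu I$, with a common $\mu>0$.
\item[\textbf{A4.}] The vectors $\xi^{(i)}_n$ are independent, with mean zero and finite variance. Their law may depend on $i$ but not on $n$. The initial model $\bar w_0$ is deterministic and arbitrary.
\end{enumerate}

The noise is called \emph{Gaussian} if $\xi^{(i)}_n\sim\mathcal N(0,\sigma_i^2I)$ with $\sigma_i>0$. In that case the convention in A1 almost surely leaves the iterates unchanged.

For $1\le b<L/2$, a rule is \emph{$b$-resilient} if there is a finite $K$ such that
\begin{align}
|A(x)|\le K\max_{i\notin U}|x_i|\qquad\text{for all $x$ and all sets $U$ of $b$ clients.}
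\label{resilient}
\end{align}
Thus no $b$ clients can move the aggregate arbitrarily far, whatever step sizes they use. Every rule that is robust in the sense of \cite{allouah} has this property.

\subsection{Comparison of the assumptions}

Assumption A1 says that the rule does not depend on the choice of origin or unit. It holds for the median, the trimmed mean, the geometric median and Krum. Table~\ref{tab} compares the setting with that of \cite{spb}.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & \textbf{This paper} & \cite{spb}\\\hline
Aggregation & any equivariant rule & mean\\\hline
Bounded iterates assumed & no & yes\\\hline
Step-size exponents & common, in $(1/2,1]$ & per client, in $(3/4,1]$\\\hline
Losses & smooth, strongly convex & smooth\\\hline
Noise & additive & sampled gradients\\\hline
\end{tabular}
\caption{The two settings.}\label{tab}
\end{table}

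\section{Consequence of Assumptions}\label{S3}

Write $h=(h^{(i)})_i$ and $\xi_n=(\xi^{(i)}_n)_i$. Let $\mathcal F_r$ be generated by the noise up to time $rN$, and put
\[
\gamma_r=Na_{rN+N-1},\qquad \Xi_r=\frac1N\sum_{k=1}^N\xi_{rN+k},\qquad G_r=\sum_{k=1}^N\|\xi_{rN+k}\|.
\]
Then $\sum\gamma_r=\infty$ and $\sum\gamma_r^2<\infty$. The \emph{smoothed rule} and the forcing function of the limiting ODE are
\[
\bar A(x)\triangleq\E A(x+\Xi_0),\qquad F(w)\triangleq\bar A(h(w)).
\]
The letter $C$ denotes constants independent of $r$. By A1, $|A(x)|\le C\|x\|$.

\begin{enumerate}
\item[\textbf{C1.}] \emph{The smoothed rule satisfies $\bar A(x+v)=\bar A(x)+v$ and is $\Lambda$-Lipschitz. For Gaussian noise it is real analytic and its Lipschitz constant equals $\Lambda$.}

The first sentence is immediate, and the convolution of a Gaussian with a function of linear growth is analytic. The maps $t^{-1}\bar A(tx)=\E A(x+\Xi_0/t)$ have the same Lipschitz constant as $\bar A$. They converge to $A$ almost everywhere as $t\to\infty$. The convention in A1 gives the equality.

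\item[\textbf{C2.}] \emph{The global model satisfies}
\begin{align}
\bar w_{r+1}=\bar w_r+\gamma_r\big(F(\bar w_r)+M_{r+1}+\rho_r\big),
\label{SA}
\end{align}
\emph{where $\rho_r$ is $\mathcal F_r$-measurable, $\E[M_{r+1}|\mathcal F_r]=0$ and $\E[|M_{r+1}|^2|\mathcal F_r]\le C(1+|\bar w_r|^2)$. If $\Lambda<\infty$, then $|\rho_r|\le C\gamma_r(1+|\bar w_r|)$. For Gaussian noise and any $\Lambda$,}
\[
|\rho_r|\le C\gamma_r(1+|\bar w_r|^2),\qquad \E[|M_{r+1}|^4|\mathcal F_r]\le C(1+|\bar w_r|^4).
\]

To see this, sum \eqref{local} over a round. Since $h$ is Lipschitz and $a_{rN+k}/\gamma_r=1/N+O(\gamma_r)$, assumption A1 gives
\begin{align}
\begin{split}
\bar w_{r+1}&=\bar w_r+\gamma_rA\big(h(\bar w_r)+\Xi_r+e_r\big),\\
\|e_r\|&\le C\gamma_r(1+|\bar w_r|+G_r).
\end{split}
\label{round}
\end{align}
Let $F(\bar w_r)+\rho_r$ be the conditional mean of the term $A(\cdot)$. The moment bounds follow, and so does the bound on $\rho_r$ when $\Lambda<\infty$.

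By the choice of $\gamma_r$, the error $e_r$ does not involve the last noise $\xi_{rN+N}$. For Gaussian noise, integrate this variable first. This replaces $A$ by a smooth map whose derivative at $x$ is $O(1+\|x\|)$, which gives the remaining bound.

\item[\textbf{C3.}] \emph{For Gaussian noise, the conditional covariance of $M_{r+1}$ is at least a fixed positive multiple of $I$, and the law of $\bar w_{r+1}$ has full support.}

Indeed, $\zeta=\sum_i\sigma_i^{-2}\xi^{(i)}_{rN+N}/\sum_i\sigma_i^{-2}$ is independent of the tuple $\xi_{rN+N}-\zeta$ and of the earlier noise. By A1, the term $A(\cdot)$ in \eqref{round} is $\zeta/N$ plus a function of those other variables.

\item[\textbf{C4.}] \emph{Let the noise be Gaussian. Suppose that $F$ is $C^2$, has a single zero $w^*$, and that $F'(w^*)$ has an eigenvalue with positive real part. Then almost surely $\bar w_r$ has no limit.}

On the event that $\bar w_r$ converges, C2 shows that $\sum\gamma_r(M_{r+1}+\rho_r)$ converges almost surely. Hence $\sum\gamma_rF(\bar w_r)$ converges, and the limit must be $w^*$.

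Now use \cite[Theorem 2.2.4(ii) with $\nu=1$, and footnote 3]{raimond}. It applies to a recursion \eqref{SA} with $\sum\gamma_r^2<\infty$ and to such an equilibrium of a $C^2$ field. It says that convergence to $w^*$ has probability zero on the event where $\sum|\rho_r|^2<\infty$, the conditional fourth moments of $M_{r+1}$ are bounded, and the conditional variance of its unstable component is bounded below. By C2 and C3, these conditions hold whenever $\bar w_r$ converges.

\item[\textbf{C5.}] The counterexamples use a standard logarithmic cutoff. Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For a symmetric matrix $S$ and $0<\epsilon<1$, put
\[
\chi_\epsilon(w)=\chi\big(\epsilon\log(|w|/\epsilon)\big),\qquad
\psi_S(w)=\tfrac12\chi_\epsilon(w)\,w^\top Sw .
\]
The function $\psi_S$ is smooth, equals $\frac12w^\top Sw$ near $0$, and vanishes for $|w|\ge\epsilon$. The first two derivatives of $\chi_\epsilon$ are $O(\epsilon/|w|)$ and $O(\epsilon/|w|^2)$. Hence, uniformly in $w$,
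\[
\nabla\psi_S=\chi_\epsilon Sw+O(\epsilon|w|),\qquad
\nabla^2\psi_S=\chi_\epsilon S+O(\epsilon).
\]
\end{enumerate}

\section{Convergence analysis}\label{S4}

Put $\theta=(\kappa-1)/(\kappa+1)$. For $\kappa>1$, the inequality $\kappa<\kappa^*$ means $\Lambda\theta<1$, and $\kappa>\kappa^*$ means $\Lambda\theta>1$.

\begin{theorem}\label{T1}
There is an absolute constant $C_0$ such that the following hold under A1--A4, for every $N\ge1$.
\begin{enumerate}
\item[(a)] If $\kappa<\kappa^*$, then on every $\kappa$-conditioned problem $F$ has a unique zero $w^*$, and $\bar w_r\to w^*$ almost surely.
\item[(b)] If $\kappa>\kappa^*$ and the noise is Gaussian, there is a $\kappa$-conditioned problem with two distinct points, each of which is the limit of $\bar w_r$ with positive probability.
\item[(c)] If $\kappa\ge C_0\kappa^*$, $d\ge3$ and the noise is Gaussian, there is a $\kappa$-conditioned problem on which $\bar w_r$ almost surely has no limit. If $A$ is not linear, the problem can be chosen so that $\bar w_r$ is also almost surely bounded.
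\end{enumerate}
The losses in (b) and (c) are $C^\infty$ and do not depend on $\delta$ or $\bar w_0$.
\end{theorem}

\subsection{The exact threshold}

\begin{proof}[Proof of Theorem~\ref{T1}(a)]
Let $c=\mu(\kappa+1)/2$. Each map $h^{(i)}(w)+cw$ is $\theta c$-Lipschitz. By C1, the map $F(w)+cw=\bar A(h(w)+cw)$ is $\Lambda\theta c$-Lipschitz. So $w+F(w)/c$ is a contraction, $F$ has a unique zero $w^*$, and
\[
\langle F(w),w-w^*\rangle\le-m|w-w^*|^2,\qquad m=(1-\Lambda\theta)c>0 .
\]
By C2,
\[
\E\big[|\bar w_{r+1}-w^*|^2\,\big|\,\mathcal F_r\big]\le(1-2m\gamma_r+C\gamma_r^2)|\bar w_r-w^*|^2+C\gamma_r^2 .
\]
The Robbins--Siegmund theorem \cite{rs} shows that, almost surely, $|\bar w_r-w^*|^2$ converges and $\sum\gamma_r|\bar w_r-w^*|^2<\infty$. The limit is therefore zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(b)]
Choose $\theta_0<\theta$ with $\Lambda\theta_0>1$. By C1 there are tuples $x,x'$ such that, after a translation,
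\[
\bar A(x)=0,\qquad \bar A(x')=v,\qquad \|x'-x\|<\theta_0|v| .
\]
Multiples of reflections provide symmetric matrices $S_i$ with
\begin{align}
\|S_i\|\le\theta_0,\qquad S_iv=x_i'-x_i .
\label{reflect}
\end{align}
Define
\[
f_i(w)=\tfrac12w^\top(I-S_i)w-\langle x_i,w\rangle+\psi_{S_i}(w)+\psi_{S_i}(w-v).
\]
For small $\epsilon$ the two cutoffs have disjoint supports. By C5 the Hessians then have spectrum in $[1-\theta,1+\theta]$, so the problem is $\kappa$-conditioned. Moreover $h(w)=x-w$ near $0$, and $h(w)=x'-w$ near $v$. Thus, for $z\in\{0,v\}$, one has $F(w)=z-w$ on a ball of some radius $R$ about $z$.

While $\bar w_r$ is in this ball, C2 gives
\[
\E\big[|\bar w_{r+1}-z|^2\,\big|\,\mathcal F_r\big]\le(1-2\gamma_r)|\bar w_r-z|^2+C\gamma_r^2 .
\]
Choose $r_0\ge1$ with $C\sum_{r\ge r_0}\gamma_r^2\le R^2/4$. By C3, $|\bar w_{r_0}-z|\le R/2$ with positive probability. From then on, the process $|\bar w_r-z|^2+C\sum_{k\ge r}\gamma_k^2$, stopped on leaving the ball, is a nonnegative supermartingale that starts at or below $R^2/2$. Hence the ball is never left with conditional probability at least $1/2$. On that event $\bar w_r\to z$, as in part (a).
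\end{proof}

\subsection{Oscillation with probability one}

Call a real matrix \emph{spiral} if it has an eigenvalue with negative real part but no eigenvalue in $(-\infty,0]$. This is an open condition. The first lemma turns one spiral matrix into a global counterexample.

\begin{lemma}\label{L1}
Let the noise be Gaussian, and let $D_i$ be the derivative of $\bar A$ with respect to $x_i$ at some tuple $x$. Suppose that $J=\sum_iD_iH_i$ is spiral for symmetric matrices with $0\prec\mu_0I\preceq H_i\preceq\kappa_0\mu_0I$. Then for every $\kappa>\kappa_0$ there is a smooth $\kappa$-conditioned problem on which $\bar w_r$ is almost surely bounded and has no limit.
\end{lemma}

\begin{proof}
Normalize $\mu_0=1$, and translate $x$ so that $\bar A(x)=0$. By C1, $\sum_iD_i=I$. Put
\[
f_i(w)=\tfrac12|w|^2-\langle x_i,w\rangle+\psi_{H_i-I}(w).
\]
The Hessian is $(1-\chi_\epsilon)I+\chi_\epsilon H_i+O(\epsilon)$, so the problem is $\kappa$-conditioned for small $\epsilon$.

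For $|w|\ge\epsilon$ one has $F(w)=-w$. For $|w|\le\epsilon$, Taylor expansion of $\bar A$ at $x$ and C5 give
\[
F(w)=-\big((1-\chi_\epsilon)I+\chi_\epsilon J\big)w+O(\epsilon|w|).
\]
Since $J$ has no eigenvalue in $(-\infty,0]$, the matrices $(1-t)I+tJ$, $0\le t\le1$, have uniformly bounded inverses. Hence $0$ is the only zero of $F$ when $\epsilon$ is small. Also $F'(0)=-J$, so C4 shows that there is almost surely no limit.

Finally, $h(w)+w$ is bounded. By \eqref{round} and A1, for large $r$,
\[
|\bar w_{r+1}|\le(1-\gamma_r/2)|\bar w_r|+C\gamma_r(1+G_r).
\]
As $\sum\gamma_r(G_r-\E G_0)$ converges almost surely, $\bar w_r$ is bounded.
\end{proof}

For matrices $D=(D_1,\ldots,D_L)$, let
\[
\lambda(D)\triangleq\max_{\|u\|\le1}\Big|\sum_iD_iu_i\Big|=\max_{|y|=1}\sum_i|D_i^\top y| .
\]
By C1, for Gaussian noise $\Lambda$ is the supremum of $\lambda$ over the derivatives of $\bar A$. The next lemma is the main step. Its constants do not depend on $L$ or $d$.

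\begin{lemma}\label{L2}
Let $d\ge3$ and $\sum_iD_i=I$, and suppose that some $D_i$ is not a multiple of $I$. If $\lambda(D)\ge1+\eta$ with $0<\eta\le1$, there are symmetric matrices with $c_0\eta I\preceq H_i\preceq5I$ such that $\sum_iD_iH_i$ is spiral. Here $c_0>0$ is an absolute constant.
\end{lemma}

\begin{proof}
One may assume $\lambda(D)=1+\eta$. Indeed, this equality holds for $D_i'=sD_i+(1-s)I/L$ with some $s\in(0,1]$, and
\[
\sum_iD_i'H_i=\sum_iD_i\Big(sH_i+\frac{1-s}L\sum_jH_j\Big).
\]
In particular $\lambda(D)\le2$.

\emph{Step 1: a group of clients with small weight in one direction has small weight in all directions.}
For a unit vector $y$ write
\[
m_i(y)=D_i^\top y=\pi_i(y)y+q_i(y),\quad q_i(y)\perp y,\qquad
\mathcal E(y)=\sum_i\frac{|q_i|^2}{|m_i|}.
\]
Quotients with $m_i=0$ are read as zero. Since $\sum\pi_i=1$, one has $\sum(|m_i|-\pi_i)\le\eta$. Also
\begin{align}
|m_i|-|\pi_i|\le|q_i|^2/|m_i|\le2(|m_i|-|\pi_i|).
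\label{excess}
\end{align}
Hence $\mathcal E^*\triangleq\sup_y\mathcal E(y)\le2\eta$.

For $t\in[0,1]^L$ put
\[
D_t=\sum_it_iD_i,\qquad Q_t(y)=y^\top D_ty,\qquad W_t=\max_{|y|=1}\sum_it_i|m_i(y)| .
\]
Then $\|D_t\|\le W_t\le\max Q_t+\eta$, where extrema are taken over the unit sphere. The maximum and minimum of $Q_t$ are attained at $(y\pm y')/\sqrt2$ for some orthonormal pair $y,y'$. By the Cauchy--Schwarz inequality,
\begin{align}
\max Q_t-\min Q_t=\sum_it_i\big(\langle q_i(y),y'\rangle+\langle q_i(y'),y\rangle\big)\le2\sqrt{\mathcal E^*W_t}.
\label{osc}
\end{align}
If $\min Q_t\le2\eta$, it follows that $W_t\le3\eta+2\sqrt{2\eta W_t}$. Thus
\begin{align}
\min Q_t\le2\eta\quad\Longrightarrow\quad\|D_t\|\le W_t\le14\eta .
\label{small}
\end{align}

\emph{Step 2: reduction to a plane.}
Let $P$ be a two-dimensional subspace, with orthogonal projection $\Pi$, and let $\Pi^\perp=I-\Pi$. Take a unit vector $k\in P$, numbers $\alpha_i\in[0,1]$, and vectors $\nu_i\in P^\perp$ with $|\nu_i|\le\frac14$. Define linear maps on $P$ by
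\[
Rv=\sum_iD_i\big(\alpha_iv+\langle k,v\rangle\nu_i\big),\qquad B=\Pi R .
\]
Given a symmetric operator $\Sigma$ on $P$ with $\|\Sigma\|\le1$, define $H_i$ by its quadratic form. For $v\in P$ and $u\in P^\perp$, let
\[
(v+u)^\top H_i(v+u)=v^\top\Sigma v+\alpha_i|v|^2+2\big\langle u,\langle k,v\rangle\nu_i-Rv\big\rangle+|u|^2 .
\]
Since $\sum_iD_i=I$, the matrix $J=\sum_iD_iH_i$ satisfies
\[
Jv=(\Sigma+B)v,\qquad \Pi^\perp Ju=u+\Pi^\perp\sum_i\langle\nu_i,u\rangle D_ik .
\]
So $P$ is invariant under $J$. The last sum has norm at most $|u|/2$, so the eigenvalues of $J$ on $\R^d/P$ have positive real part. Hence $J$ is spiral as soon as $\Sigma+B$ is.

The bound $\|R\|\le5/2$ gives $H_i\preceq5I$. Applying $2ab\le a^2/4+4b^2$ to each cross term gives
\[
(v+u)^\top H_i(v+u)\ge v^\top(\Sigma-\omega I)v+\tfrac12|u|^2,
\]
where $\omega=4\|R\|^2+\max_i(4|\nu_i|^2-\alpha_i)^+$. It is therefore enough to choose the data so that
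\begin{align}
\Sigma+B\ \text{is spiral}\qquad\text{and}\qquad\Sigma-\omega I\succeq c_0\eta I .
\label{goal}
\end{align}

\emph{Step 3: the case $\mathcal E(y)\ge\eta/1000$ for some $y$.}
Evaluate $m_i$ and $q_i$ at this $y$, and put $t_i=|q_i|^2/|m_i|^2$. Then $Q_t(y)\le\mathcal E(y)\le2\eta$, so \eqref{small} applies.

Since $d\ge3$, the space $y^\perp$ contains two orthonormal vectors. One of them, say $e$, satisfies $\sum\langle q_i,e\rangle^2/|m_i|\le\mathcal E(y)/2$. For a small $s>0$ take
\[
P=\operatorname{span}(y,e),\qquad \nu_i=s\,\Pi^\perp q_i/|m_i|,\qquad \alpha_i=4s^2t_i .
\]
Then $4|\nu_i|^2\le\alpha_i$. The vector $z=\sum D_i\nu_i$ satisfies
\begin{align*}
\langle y,z\rangle&=s\sum_i|\Pi^\perp q_i|^2/|m_i|\ge s\eta/2000,\\
|z|&\le s\max_{|y'|=1}\sum_i\sqrt{t_i}\,|m_i(y')|\le s\sqrt{2W_t}\le s\sqrt{28\eta}.
\end{align*}
Choose an orthonormal basis $(k,k')$ of $P$ with $\Pi z=\varrho(k'-k)$ and $\varrho>0$. Then $s\eta/3000\le\varrho\le4s$. In this basis set
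\[
\Sigma=\frac\varrho8\begin{pmatrix}5&-2\\-2&2\end{pmatrix},
\qquad\text{so that}\qquad
\Sigma+B=\frac\varrho8\begin{pmatrix}-3&-2\\6&2\end{pmatrix}+4s^2\Pi D_t|_P .
\]
The first integer matrix has eigenvalues $1$ and $6$. The second has eigenvalues $(-1\pm\ii\sqrt{23})/2$, so it is spiral.

By \eqref{small}, $\|4s^2D_t\|\le56s^2\eta$ and $\|R\|\le56s^2\eta+s\sqrt{28\eta}$. So both $\|4s^2D_t\|$ and $\omega$ are $O(s^2\eta)$, and hence $O(s\varrho)$, with absolute constants. A sufficiently small absolute value of $s$ gives \eqref{goal}.

\emph{Step 4: the case $\mathcal E^*\le\eta/1000$.}
Choose $y$ with $\sum|m_i(y)|=1+\eta$. Put $t_i=1$ if $\pi_i(y)<0$, and $t_i=0$ otherwise. By \eqref{excess},
\[
\eta=\sum_i(|m_i|-\pi_i)\le\eta/1000-2Q_t(y).
\]
Now \eqref{small} gives $W_t\le14\eta$, and \eqref{osc} gives
\[
\max Q_t\le\big(-0.499+2\sqrt{0.014}\big)\eta\le-\eta/4 .
\]

Choose $j$ and a unit vector $e$ such that the component $z$ of $D_je$ orthogonal to $e$ is nonzero. Choose a unit vector $k$ orthogonal to $e$ and $z$. With $s=10^{-5}$ and a small $s'>0$, take
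\[
P=\operatorname{span}(z,k),\qquad\alpha_i=st_i,\qquad\nu_j=s'e,\qquad\nu_i=0\ \ (i\ne j).
\]
Then $B=s\Pi D_t|_P+s'zk^\top$, which is symmetric for at most one value of $s'$. Avoid that value and set
\[
\Sigma=-\tfrac12(B+B^\top)-\tfrac{s\eta}8I .
\]
The matrix $\Sigma+B$ is a nonzero skew matrix minus $\frac{s\eta}8I$, so it is spiral. At $s'=0$ one has $\frac{s\eta}8I\preceq\Sigma\preceq14s\eta I$ and $\omega\le4(14s\eta)^2\le s\eta/100$. By continuity, $\Sigma-\omega I\succeq\frac{s\eta}{10}I$ for small $s'$, which gives \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}(c)]
Here $\Lambda>1$. Put $\eta=\frac12\min\{\Lambda-1,1\}$, so that $1/\eta\le2\kappa^*$. Let $D_i(x)$ be the partial derivatives of $\bar A$.

Suppose that some $D_i(x)$ is not a multiple of $I$. By analyticity this holds on a dense set of tuples $x$. By C1, one of them has $\lambda(D(x))\ge1+\eta$. Lemmas~\ref{L2} and~\ref{L1} then give the claim for every $\kappa>10\kappa^*/c_0$.

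Otherwise $D_i(x)=\pi_i(x)I$ for all $i$ and $x$. Then each coordinate of $\bar A$ depends only on the same coordinate of the inputs. So $\pi_i$ is a function of the first coordinates alone, and also of the second coordinates alone, and is therefore constant. By the limit in C1, $A(x)=\sum\pi_ix_i$, with $\sum\pi_i=1$ and $\sum|\pi_i|=\Lambda$. Take $f_i=\frac\kappa2|w|^2$ if $\pi_i<0$, and $f_i=\frac12|w|^2$ otherwise. Then
\[
F(w)=\big(\tfrac12(\kappa-1)(\Lambda-1)-1\big)w .
\]
The coefficient is positive for $\kappa>\kappa^*$, and C4 applies.
\end{proof}

\subsection{The cost of limiting influence}

The \emph{trimmed mean} discards, in each coordinate, the $b$ largest and the $b$ smallest inputs and averages the rest. It is $b$-resilient. For $L=2b+1$ it is the coordinatewise median.

\begin{theorem}\label{T2}
Let $1\le b<L/2$ and $\beta=b/L$.
\begin{enumerate}
\item[(a)] If $d\ge2$, every $b$-resilient rule satisfying A1 has $\Lambda^2\ge1+\beta/105$, and hence $\kappa^*\le425/\beta$.
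\item[(b)] The trimmed mean has $\Lambda^2\le1/(1-2\beta)$, and hence $\kappa^*\ge1/(2\beta)$. The conclusion of Theorem~\ref{T1}(a) holds for it whenever
\[
\beta<\frac{2\kappa}{(\kappa+1)^2}.
\]
\item[(c)] If $\beta>2\kappa/(\kappa+1)^2$, $d\ge2L$ and the noise is Gaussian, there is a $\kappa$-conditioned problem on which the trimmed-mean iterates are almost surely bounded and have no limit.
\end{enumerate}
\end{theorem}

The idea of part (a) is that, when $\Lambda$ is close to $1$, the influence of groups of clients is nearly additive. Small groups have no influence, while the whole federation has influence one.

\begin{proof}[Proof of (a)]
Assume $\Lambda<\infty$ and fix any $\eta>\Lambda^2-1$. Restrict the inputs to a two-dimensional subspace, identified with $\mathbb C$, and project the output onto it. Then replace the rule by the average of $Q^{-1}A(Qx)$ over $Q\in O(2)$. The new rule, still denoted by $A$, is $\Lambda$-Lipschitz and $b$-resilient. It commutes with complex conjugation, and $A(zx+v)=zA(x)+v$ for $z,v\in\mathbb C$.

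Let $1_U$ be the indicator tuple of a set $U$ of clients, and put $\phi(U)=A(1_U)$. This number is real. It is $0$ if $|U|\le b$, and it is $1$ for the set of all clients.

Consider any difference quotient
\[
X+\ii Y=\frac{A(x+z1_U)-A(x)}z .
\]
For real $t$, compare the tuple $x+z(1_U-\frac12+\ii t)$ with $x$. The Lipschitz bound gives
\[
(X-\tfrac12)^2+(Y+t)^2\le(1+\eta)(\tfrac14+t^2).
\]
Taking $t=Y/\eta$ and dropping the terms $X^2+Y^2$ yields
\begin{align}
Y^2\le\eta X+\eta^2/4 .
\label{parabola}
\end{align}

Let $U$ and $V$ be disjoint, with $\phi(U),\phi(V)\le u$ and $u\ge0$. The tuple $1_U+\ii1_V$ can be reached from each of $\ii1_V$, $1_U$ and $1_{U\cup V}$ by moving one group. Hence
\begin{align*}
A(1_U+\ii1_V)&=\ii\phi(V)+(X_1+\ii Y_1)\\
&=\phi(U)+\ii(X_2+\ii Y_2)\\
&=\phi(U\cup V)+(\ii-1)(X_3+\ii Y_3),
\end{align*}
where each pair $(X_j,Y_j)$ satisfies \eqref{parabola}. Comparing real and imaginary parts gives
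\begin{gather*}
X_1=\phi(U)-Y_2,\qquad X_2=\phi(V)+Y_1,\qquad X_3=\phi(V)+Y_1+Y_3,\\
\phi(U\cup V)=\phi(U)+\phi(V)+Y_1-Y_2+2Y_3 .
\end{gather*}
Let $Y=\max_j|Y_j|$. Then $Y^2\le\eta(u+2Y)+\eta^2/4$, so $Y\le\sqrt{\eta u}+\frac94\eta$. Therefore
\[
\phi(U\cup V)\le2u+4Y\le\big(\sqrt{2u}+3\sqrt\eta\big)^2 .
\]

Let $u_m=\max\{\phi(U):|U|\le2^mb\}$. Then $u_0=0$ and $\sqrt{u_{m+1}}\le\sqrt{2u_m}+3\sqrt\eta$. Summing the geometric series gives
\[
u_m\le\frac{9\cdot2^m\eta}{(\sqrt2-1)^2}.
\]
Take the least $m$ with $2^mb\ge L$. Then $u_m\ge1$ and $2^m<2/\beta$, so $\eta\ge\beta/105$. Letting $\eta$ decrease to $\Lambda^2-1$ proves the first bound. The second follows because $\kappa^*=(\Lambda+1)^2/(\Lambda^2-1)$ decreases with $\Lambda$.
\end{proof}

\begin{proof}[Proof of (b)]
The trimmed mean is continuous and piecewise linear. On each piece the derivatives $D_i$ are diagonal. In every diagonal position, $L-2b$ of them have the entry $1/(L-2b)$ and the others have $0$. Hence $\sum_i|D_iy|^2=1/(L-2b)$ for unit $y$. By the Cauchy--Schwarz inequality,
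\[
\Lambda\le\Lambda_0\triangleq(1-2\beta)^{-1/2}.
\]
Finally, $\Lambda_0\theta<1$ is equivalent to $\beta<(1-\theta^2)/2=2\kappa/(\kappa+1)^2$.
\end{proof}

\begin{proof}[Proof of (c)]
Now $\Lambda_0\theta>1$. Let the $j$th coordinate of $x_i$ be $(i+j)\bmod L$. Near this tuple $x$ the rule is linear. On the first $2L$ coordinates, $D_i$ consists of two copies of an $L\times L$ diagonal matrix $\Delta_i$ with $L-2b$ nonzero entries.

In $\R^L$ put $y=L^{-1/2}(1,\ldots,1)$ and $u_i=\Delta_iy/|\Delta_iy|$. Let $S_i$ be the reflection that exchanges $y$ and $u_i$, and let $T=\sum\Delta_iS_i$. Direct calculation gives $Ty=T^\top y=\Lambda_0y$, and the proof of (b) gives $\|T\|\le\Lambda_0$.

Choose a small $s>0$, and then $t\in(0,\theta)$, such that
\[
(1-s)\Lambda_0<1/t<(1-s)\Lambda_0+s .
\]
Put $H_i=I-t\big((1-s)S_i+syy^\top\big)$. Its spectrum lies in $[1-t,1+t]$. The matrix
\[
\sum_i\Delta_iH_i=I-t\big((1-s)T+syy^\top\big)
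\]
has a simple negative eigenvalue, with $y$ as left and right eigenvector. Its other eigenvalues come from the invariant subspace $y^\perp$ and have positive real part.

Let $q\ne0$ be the component of $\Delta_1y$ orthogonal to $y$. Add the Hermitian matrix $\ii s'(qy^\top-yq^\top)$ to $H_1$. The simple eigenvalue moves by $\ii s'|q|^2+O(s'^2)$, so it leaves the real axis for small $s'>0$.

Now identify $\mathbb C^L$ with $\R^{2L}$. Hermitian matrices become real symmetric matrices with the same eigenvalues, and $\Delta_i$ becomes two copies of itself. Extend each $H_i$ by the identity on the remaining coordinates. For small $s'$, the matrix $\sum D_iH_i$ is spiral and the $H_i$ have spectrum in $(1-\theta,1+\theta)$.

The derivative of $\bar A$ at $Rx$ is $\E A'(x+\Xi_0/R)$, which tends to $(D_i)_i$ as $R\to\infty$. Being spiral is an open condition, so Lemma~\ref{L1} applies at $Rx$ for large $R$.
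\end{proof}

\subsection{Longer rounds}

With fixed $N$ and tapering step sizes, the ODE time covered by a round tends to zero. Suppose instead that the server aggregates at deterministic times $n_r$ with
\[
\tau_r\triangleq\sum_{n_r\le n<n_{r+1}}a_n\longrightarrow\tau\in(0,\infty).
\]
Let $\Phi_i$ be the time-$\tau$ map of $\dot w=h^{(i)}(w)$. The limiting round map is
\[
\mathcal T(w)\triangleq A(\Phi_1(w),\ldots,\Phi_L(w)).
\]

\begin{theorem}\label{T3}
Assume A1--A4.
\begin{enumerate}
\item[(a)] If $\kappa<\kappa^*$ or $\mu\tau>\log\Lambda$, then $\mathcal T$ has a unique fixed point, and $\bar w_r$ converges to it almost surely.
\item[(b)] If $1/\kappa+\mu\tau<1/\kappa^*$, there are quadratic losses satisfying A3, with these $\mu$ and $\kappa$, for which $\mathcal T$ has at least two fixed points.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $c=\mu(\kappa+1)/2$. The derivative of the flow of $h^{(i)}$, multiplied by $e^{ct}$, solves $\dot Y=(cI-\nabla^2f_i)Y$ with $Y(0)=I$. The coefficient has norm at most $\theta c$, so $\|Y(\tau)-I\|\le e^{\theta c\tau}-1$. Subtracting $e^{-c\tau}w$ from every input and using A1 shows that $\mathcal T$ is Lipschitz with constant
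\[
\ell=e^{-c\tau}\big(1+\Lambda(e^{\theta c\tau}-1)\big)\le\min\big\{e^{-(1-\Lambda\theta)c\tau},\ \Lambda e^{-\mu\tau}\big\}<1 .
\]
Let $w^*$ be its fixed point.

The maps $h^{(i)}$ are globally Lipschitz. By the discrete Gronwall inequality, as in \cite[Chapter 2]{borkar}, client $i$ ends round $r$ within distance $\epsilon_r(1+|\bar w_r|)$ of $\Phi_i(\bar w_r)$, where
\[
\epsilon_r=C\Big(|\tau_r-\tau|+a_{n_r}+\sup_{m\ge n_r}\Big\|\sum_{n=n_r}^ma_n\xi_{n+1}\Big\|\Big).
\]
The martingale $\sum a_n\xi_{n+1}$ converges, so $\epsilon_r\to0$ almost surely. The claim follows from
\[
|\bar w_{r+1}-w^*|\le\ell|\bar w_r-w^*|+\Lambda\epsilon_r(1+|\bar w_r|).
\]

(b) For a quadratic loss with Hessian $H_i$, one has $\Phi_i(w)-w=z_i-K_iw$ with $K_i=I-e^{-\tau H_i}$. The vector $z_i$ can be prescribed freely. So can the symmetric matrix $K_i$, provided that its spectrum lies in $[1-e^{-\mu\tau},1-e^{-\kappa\mu\tau}]$. Write this interval as $[g(1-\theta_0),g(1+\theta_0)]$.

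Since $s/(1+s)\le1-e^{-s}\le s$, the ratio of its endpoints is at least $(1/\kappa+\mu\tau)^{-1}>\kappa^*$. Thus $\Lambda\theta_0>1$. Choose $x,x',v$ and $S_i$ as in \eqref{reflect}, with $A$ in place of $\bar A$. For $z_i=gx_i$ and $K_i=g(I-S_i)$, both $0$ and $v$ are fixed points.
\end{proof}

By Theorem~\ref{T2}, the trimmed mean therefore converges whenever
\[
\beta<\max\Big\{\frac{2\kappa}{(\kappa+1)^2},\ \frac{1-e^{-2\mu\tau}}2\Big\}.
\]
For $d\ge2$, no $b$-resilient rule guarantees a unique fixed point once $\beta>425(1/\kappa+\mu\tau)$. The two bounds have the same order in the range $\beta<1/2$.

\section{Examples}\label{S5}

The examples below are worked out analytically. No simulations are reported.

\subsection{Federated linear regression with the median}

Oscillation already occurs for least squares. Let $L=d=3$, let $A$ be the coordinatewise median, and take Gaussian noise with a common $\sigma\le1/3$. With subscripts denoting coordinates modulo $3$, put
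\[
f_i(w)=\tfrac12\big[(w_i+3w_{i-1})^2+(w_{i-1}-1)^2+(w_{i+1}+1)^2\big].
\]
In coordinate $j$ the three gradients are
\[
w_j+3w_{j-1},\qquad 10w_j+3w_{j+1}-1,\qquad w_j+1 .
\]
So row $j$ of $-F'(w)$ is a convex combination of $e_j+3e_{j-1}$, $10e_j+3e_{j+1}$ and $e_j$, where the $e_j$ are the standard basis vectors.

Every matrix with such rows has positive determinant. By multilinearity it suffices to check the extreme choices. Each of their rows has at most one nonzero off-diagonal entry, so at most one transposition contributes to the determinant. Its term is then $-9/10$ times the diagonal term, and all other terms are nonnegative. Integrating $F'$ along segments now shows that $F$ is injective. By the symmetry of the noise, $F(0)=0$.

At $w=0$, let $p$ be the probability that the input centred at $1$ is the median. That input must then be exceeded by another, so a Gaussian tail bound gives $p<0.02$. The matrix $-F'(0)$ is circulant, with rows
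\[
(1-2p)(e_j+3e_{j-1})+p(11e_j+3e_{j+1}).
\]
Two of its eigenvalues have real part $(21p-1)/2<0$. This is the familiar instability of a three-stage negative feedback loop. By C4, the global model almost surely has no limit, for every initial model and every $N$. With the mean in place of the median, it converges by Theorem~\ref{T1}(a).

\subsection{Comparison of standard rules}

\paragraph{Weighted averages} With nonnegative weights, $\Lambda=1$ and $\kappa^*=\infty$. This gives the strongly convex case of \cite{spb}, for a common exponent, without a boundedness assumption.

\paragraph{Trimmed mean and median} Let $d\ge2L$. With ten clients and $b=1$, the transition to oscillation is at $\kappa=9+4\sqrt5\approx17.9$. For the median of an odd number of clients it is at $\kappa=(\sqrt L+1)/(\sqrt L-1)$, which tends to $1$ as $L$ grows.

\paragraph{Krum} This rule returns one of its inputs. For $d\ge2$, the tuples of distinct points form a connected set. A continuous rule that returns an input must therefore always return the same client, and so cannot be resilient. Hence Krum has $\Lambda=\infty$ and $\kappa^*=1$. Its limit can be random for every $\kappa>1$.

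\section{Conclusion}\label{S6}

Whether tapering step sizes drive the global model to a deterministic limit, on all problems of a given condition number, is decided by the Lipschitz constant of the aggregation rule. In dimension at least two, limiting the influence of a fraction $\beta$ of the clients forces this constant to exceed $1$ by a multiple of $\beta$. With rounds of fixed length, the fraction that can be tolerated is therefore of order $1/\kappa$. The trimmed mean tolerates any fraction below one half if the number of local steps grows as a large enough multiple of $1/a_n$.

\paragraph{\textbf{Future Directions}}
The proof gives a very large value of $C_0$, and the best value is not determined here. The boundary case $\kappa=\kappa^*$ is not treated, nor is the existence of limits in dimension two. Theorem~\ref{T3}(b) concerns only the limiting round map, and a counterpart for the stochastic iterates remains to be proved. Vanishing step-size ratios, clipping at a fixed radius, and methods with memory such as client momentum lie outside the assumptions.

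\end{document}
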